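# STARTING POINTS AND THE LARGEST FIXED BARRIER UPDATE IN AN INFEASIBLE-INTERIOR-POINT ALGORITHM FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-Newton-step infeasible-interior-point algorithm of Zangiabadi and Mansouri for monotone linear complementarity problems accepts any centered starting point. It has been analyzed for one such point, with the barrier update $\theta=1/(14n)$. We ask how large a fixed update can be if the start is adapted to the matrix $M$, but not to the vector $q$. Let $d$ be the dimension of the solution cone of the problem with $q=0$. Using the centerpoint theorem, we show that every positive semidefinite $M$ has a starting point which, once scaled by a bound on a solution, makes $\theta=1/(4\sqrt{n(d+1)})$ valid for every solvable problem. For each $0\le d\le n-2$ we construct a matrix for which no centered start independent of $q$ improves this by more than an absolute constant factor. The size of the starting point depends on $M$ and is not estimated.

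*MSC(2010):* Primary: 90C33; Secondary: 90C51, 52A35.

*Keywords:* Linear complementarity problems, infeasible interior-point methods, full-Newton steps, starting point, centerpoint theorem.

## 1. Introduction

Roos [9] introduced the full-Newton-step infeasible interior-point method for linear optimization, and Mansouri et al. [6] carried it over to the monotone linear complementarity problem (LCP). Zangiabadi and Mansouri [14] aimed its feasibility step at the $\mu^+$-center. They proved that the barrier parameter and the residual can then be reduced by the fixed factor $1-\theta$ with $\theta=1/(14n)$. Later variants, from [10] to the recent [15], also have $\theta$ of order $1/n$. A conjecture in [9] would have permitted the order $1/\sqrt n$, but Gu and Roos [2] disproved it.

The algorithm in [14] takes as input any positive pair with $x^0s^0=\mu^0e$. Its analysis, however, treats only multiples of $e$, and the factor $n$ arises where the 2-norm of the scaled residual is replaced by its 1-norm [14, (4.16)]. This suggests a question. Suppose that $M$ is known in advance, and that the start may be tailored to $M$ but has to serve for all $q$. How large can $\theta$ be?

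The answer depends on the dimension $d$ of the solution cone of the homogeneous problem. For a suitable start, scaled by a bound on a solution, the unchanged algorithm works with

$$\theta=\frac1{4\sqrt{n(d+1)}}$$

on all solvable problems (Theorem 4.4). For every $0\le d\le n-2$ this order is the best possible in the worst case over $M$ (Theorem 5.3). Thus the order $1/\sqrt n$ sought in [9] is attained whenever $d$ is bounded. On the other hand, for certain network matrices every start forces the order $1/n$.

Bounds of order $\sqrt n$ are known for feasible starts [5], for nearly feasible starts [7], and for methods that solve an enlarged problem [5, 13]. Our case $d=0$ is essentially a nearly feasible start. If $d\ge1$, some solvable problems have no interior point, and we use a different idea. We choose the residual so that it has many nonnegative representations, each of which obeys a 1-norm bound. A suitable average of them has a small 2-norm. Such a residual comes from the centerpoint theorem of Rado [8]. Centerpoints are familiar in cutting-plane methods [1], but we know of no earlier use of them for starting an interior-point method.

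Section 2 collects the tools, and Section 3 recalls the algorithm. Section 4 constructs the start and gives the iteration bound. Section 5 contains the matching examples, and Section 6 some concluding remarks.

**Notations**

Products, quotients and powers of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. The support of $y$ is $\operatorname{supp}y$, its restriction to an index set $T$ is $y_T$, and $T^c$ is the complement of $T$. For $z=(x,s)\in\mathbf R^{2n}$ we put $\bar z=(s,x)$. The dimension of a cone is that of its linear span.

## 2. Preliminaries

Let $M$ be an $n\times n$ matrix with $u^TMu\ge0$ for all $u$. We consider the problem

$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0.\tag{P}$$

Put $\mathcal L=\{(u,Mu):u\in\mathbf R^n\}$ and $\bar{\mathcal L}=\{\bar z:z\in\mathcal L\}$. Then $z^T\bar z\ge0$ for $z\in\mathcal L$. The solution cone of the homogeneous problem is

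$$\mathcal C=\{u\ge0:\ Mu\ge0,\ u^TMu=0\}.$$

Since $u^TMu=0$ implies $Mu=-M^Tu$, we also have $\mathcal C=\{u\ge0:M^Tu\le0\}$. Hence

$$\mathcal Y:=\mathcal L^\perp\cap\mathbf R^{2n}_+=\{(Mu,u):u\in\mathcal C\}.$$

Let $S$ be the union of the supports of the elements of $\mathcal Y$, and define

$$d=d(M)=\dim\mathcal C=\dim\mathcal Y,\qquad p=|S|.$$

Some element of $\mathcal Y$ has support $S$, so $S$ never contains both $i$ and $n+i$. It follows that $p\le n$ and that

$$\mathcal Y=\{y\in\bar{\mathcal L}:\ y\ge0,\ y_{S^c}=0\}.\tag{2.1}$$

By Tucker's theorem on complementary systems [12], there is a vector

$$g\in\mathcal L,\qquad g\ge0,\qquad g_k>0\quad(k\notin S).\tag{2.2}$$

We need two more classical results. The first is Hoffman's error bound [3], applied to a system that always has the solution $y=0$.

**Lemma 2.1.** *For a subspace $W\subseteq\mathbf R^N$ and an index set $T$ there is a constant $K$ with the following property. For every $c\ge0$ there is $y\in W$ such that $0\le y\le c$, $y_T=0$ and*

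$$\|c-y\|\le K\left(\operatorname{dist}(c,W)+\|c_T\|\right).$$

**Lemma 2.2** (Centerpoint theorem [8])**.** *Let $p$ points, not necessarily distinct, be given in an affine space of dimension at most $d-1$. Then there is a point $\varphi$ such that every closed half-space containing $\varphi$ contains at least $p/d$ of the given points.*

A pair $z^0=(x^0,s^0)>0$ is *centered* if $x^0s^0=\mu^0e$ for some $\mu^0>0$. Its residual $r^0=s^0-Mx^0-q$ defines the perturbed problems

$$s-Mx-q=\nu r^0,\qquad (x,s)\ge0,\qquad 0<\nu\le1.\tag{$P_\nu$}$$

If $z^*$ solves (P), the equation in $(P_\nu)$ can be written as

$$z\in\nu z^0+(1-\nu)z^*+\mathcal L.\tag{2.3}$$

A strictly feasible monotone LCP has, for each $\mu>0$, exactly one feasible point with $xs=\mu e$ [4]. This point is its $\mu$-center. For $(P_\nu)$ we always take $\mu=\nu\mu^0$. As in [14], proximity is measured by

$$\delta(x,s;\mu)=\frac1{\sqrt2}\|v-v^{-1}\|,\qquad v=\sqrt{\frac{xs}{\mu}}.$$

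**Lemma 2.3.** *Let $(x,s)$ be strictly feasible for $(P_\nu)$ with $\delta(x,s;\mu)\le\frac18$, and let $(\hat x,\hat s)$ be the $\mu$-center of $(P_\nu)$. Then*

$$\tfrac56e\le v^2\le\tfrac65e,\qquad \|v^2-e\|\le\tfrac15,$$

*and all components of $x/\hat x$ and $s/\hat s$ lie in $[\frac45,\frac54]$.*

*Proof.* From $\|v-v^{-1}\|\le0.177$ we get $0.915\le v_i\le1.093$. This gives the first two claims, and also $\|v-e\|\le0.1$.

Put $\alpha=\sqrt{x/\hat x}$ and $\beta=\sqrt{s/\hat s}$, so that $\alpha\beta=v$. By monotonicity,

$$0\le\frac{(x-\hat x)^T(s-\hat s)}{\mu}=\sum_i(\alpha_i^2-1)(\beta_i^2-1)=\|v-e\|^2-\|\alpha-\beta\|^2.$$

Thus $|\alpha_i-\beta_i|\le0.1$. Together with $0.915\le\alpha_i\beta_i\le1.093$, this yields $0.9\le\alpha_i,\beta_i\le1.1$. □

## 3. An iteration of the algorithm

A main iteration of the algorithm in [14] begins at a strictly feasible point of $(P_\nu)$ with $\delta(x,s;\mu)\le\frac18$. Its feasibility step is defined by

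$$M\Delta x-\Delta s=\theta\nu r^0,\tag{3.1}$$

$$s\Delta x+x\Delta s=(1-\theta)\mu e-xs.\tag{3.2}$$

A centering step solves the same system with $\theta=0$. The algorithm is shown in Figure 1.

> **Input:** a centered pair $(x^0,s^0)$; $\theta\in(0,1)$; $\varepsilon>0$.
>
> $(x,s):=(x^0,s^0)$; $\ \mu:=\mu^0$; $\ \nu:=1$;
>
> **while** $\max(n\mu,\nu\|r^0\|)\ge\varepsilon$ **do**
>
> - take a full feasibility step;
> - multiply $\mu$ and $\nu$ by $1-\theta$;
> - **while** $\delta(x,s;\mu)\ge\frac18$, take a full centering step.

FIGURE 1. The algorithm of [14], with threshold $\frac18$.

Let $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ be the scaled feasibility directions. We use the following facts from [14, Lemma 3.2 and Section 4.2].

**Lemma 3.1.** *If $\|d_x\|^2+\|d_s\|^2\le(\sqrt5-1)(1-\theta)$, then the feasibility step gives a strictly feasible point of $(P_{(1-\theta)\nu})$ whose proximity to the $(1-\theta)\mu$-center is at most $1/\sqrt2$. From a strictly feasible point with $\delta\le1/\sqrt2$, a centering step gives a strictly feasible point with proximity at most $\delta^2$.*

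So, under the condition of Lemma 3.1, three centering steps suffice. We can now make our question precise.

**Definition 3.2.** The update $\theta$ is *safe* for $M$ if there are a centered pair and a radius $R>0$ with the following property. For every $q$ for which (P) has a solution of norm at most $R$, and for every $\varepsilon>0$, all iterates are positive and all centering loops terminate. The supremum of the safe updates is denoted by $\theta^*(M)$.

The value of $R$ is immaterial. Indeed, multiplying $q$ and $z^0$ by $\rho>0$, and $\mu^0$ by $\rho^2$, multiplies every iterate by $\rho$.

## 4. Analysis of the feasibility step

### 4.1. Representations of the residual.

The next lemma lets us bound the step by means of any representation of $\nu r^0$.

**Lemma 4.1.** *Let $z=(x,s)$ be strictly feasible for $(P_\nu)$ with $\delta(x,s;\mu)\le\frac18$, and let $\theta\le\frac14$. Let $\zeta=(\xi,\eta)$ satisfy $\eta-M\xi=\nu r^0$, and put $\sigma=\|\zeta\bar z\|/\mu$. If*

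$$\theta\,(1.1\sqrt n+1.6\,\sigma)\le\tfrac34,$$

*then the condition of Lemma 3.1 holds.*

*Proof.* Put $\xi'=v\xi/x=s\xi/(\mu v)$ and $\eta'=v\eta/s=x\eta/(\mu v)$. By Lemma 2.3, $\omega:=\|(\xi',\eta')\|\le1.1\sigma$. By (3.2), the vector $b=d_x+d_s$ equals $(1-\theta)v^{-1}-v$. Hence $\|b\|\le0.177+1.1\,\theta\sqrt n$.

By (3.1), $(\Delta x+\theta\xi,\Delta s+\theta\eta)\in\mathcal L$. So $d_x+\theta\xi'$ and $d_s+\theta\eta'$ have a nonnegative inner product, and their difference is no longer than their sum. Therefore

$$\|d_x-d_s\|\le\|b\|+\theta\left(\|\xi'+\eta'\|+\|\xi'-\eta'\|\right)\le\|b\|+2\theta\omega.$$

It follows that

$$\|d_x\|^2+\|d_s\|^2=\tfrac12\left(\|b\|^2+\|d_x-d_s\|^2\right)\le\left(\|b\|+\sqrt2\,\theta\omega\right)^2\le0.927^2<\tfrac34(\sqrt5-1).\qquad\square$$

### 4.2. A vector with many representations.

The following lemma is the main step. A centerpoint may lie on the boundary of the relevant cone. For this reason the construction is repeated on a chain of faces.

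**Lemma 4.2.** *Let $U\subseteq\mathbf R^N$ be a subspace such that $\mathcal Y=U\cap\mathbf R^N_+$ has dimension at most $d$, and let $\beta>0$. There exist a vector $a\ge0$, with $a^Ty>0$ for all nonzero $y\in\mathcal Y$, and a bounded set $\mathcal H\subseteq a+U^\perp$, with the following property. If $y\in\mathcal Y$ satisfies*

$$a^Ty'\le|\operatorname{supp}y'|\quad\text{for all }y'\in\mathcal Y\text{ with }y'\le y,\tag{4.1}$$

*then some $h\in\mathcal H$ satisfies*

$$\|hy\|\le\sqrt{d\,a^Ty}+\beta.$$

*Proof.* Let $S$ be the union of the supports in $\mathcal Y$. We use induction on $p=|S|$. If $p=0$, take $a=0$ and $\mathcal H=\{0\}$.

Let $p\ge1$, and fix $y^\circ\in\mathcal Y$ with support $S$. The span of $\mathcal Y$ is $V=\{y\in U:y_{S^c}=0\}$. The linear functionals $y\mapsto y_k/y_k^\circ$, $k\in S$, are $p$ points of the affine space of functionals on $V$ that equal $1$ at $y^\circ$. This space has dimension at most $d-1$. Let $\varphi$ be a centerpoint as in Lemma 2.2, and put $m=\lceil p/d\rceil$.

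If any $m-1$ of the points are deleted, $\varphi$ is still in the convex hull of the others. Otherwise some closed half-space containing $\varphi$ would contain only deleted points. Consequently the polytope

$$\mathcal P=\{h\ge0:\ h_{S^c}=0,\ h^Ty=\varphi(y)\text{ for all }y\in V\}$$

contains a vector vanishing on any $m-1$ prescribed indices.

We claim that for every $y\in\mathcal Y$,

$$\min_{h\in\mathcal P}\|hy\|\le\frac{\varphi(y)}{\sqrt m}.\tag{4.2}$$

Let $h$ attain the minimum. Choose $\tilde h\in\mathcal P$ vanishing at the positions of the $m-1$ largest entries of $hy$. All other entries of $hy$ are at most $\|hy\|/\sqrt m$. The optimality of $h$ gives

$$\|hy\|^2\le(hy)^T(\tilde hy)\le\frac{\|hy\|}{\sqrt m}\,\tilde h^Ty=\frac{\|hy\|}{\sqrt m}\,\varphi(y),$$

which proves (4.2).

Let $a^1\in\mathcal P$ have the largest support $S_1$. Then $S_1\ne\emptyset$, and every element of $\mathcal P$ is supported in $S_1$. Apply the induction hypothesis, with $\beta/2$, to

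$$U'=\{y\in U:y_{S_1}=0\},\qquad \mathcal Y'=U'\cap\mathbf R^N_+,$$

and call the result $a'$, $\mathcal H'$.

For any index set $T$, the orthogonal complement of $\{y\in U:y_T=0\}$ is the sum of $U^\perp$ and the space of vectors supported in $T$. We can therefore move $\mathcal P$ into $a^1+U^\perp$ by an affine map that changes only coordinates in $S^c$. Likewise we can move $\mathcal H'$ into $a'+U^\perp$ by changing only coordinates in $S_1$. Call the resulting bounded sets $\mathcal H_1$ and $\mathcal H_2$. These changes do not affect products with elements of $\mathcal Y$ and $\mathcal Y'$, respectively. For a number $\lambda>0$ to be fixed below, put

$$a=a^1+\lambda a',\qquad \mathcal H=\mathcal H_1+\lambda\mathcal H_2.$$

If $0\ne y\in\mathcal Y$ and $(a^1)^Ty=0$, then $y\in\mathcal Y'$, so $(a')^Ty>0$. Thus $a$ has the required positivity.

Now let $y$ satisfy (4.1). Then $\varphi(y)=(a^1)^Ty\le a^Ty\le p$. By (4.2) there is $h^1\in\mathcal H_1$ such that $h^1y$ is supported in $S_1$ and

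$$\|h^1y\|^2\le\frac{\varphi(y)^2}{m}\le d\,(a^1)^Ty.$$

The inequality $(a^1)^Ty\le p$ also bounds $y_{S_1}$. So Lemma 2.1 gives $y'\in\mathcal Y'$ with $y'\le y$ and $\|y-y'\|\le K$, where $K$ depends on neither $y$ nor $\lambda$.

The vector $\lambda y'$ satisfies (4.1) for $a'$ and $\mathcal Y'$. Indeed, if $y''\in\mathcal Y'$ and $y''\le\lambda y'$, then $y''/\lambda\le y$, and so

$$(a')^Ty''\le a^T(y''/\lambda)\le|\operatorname{supp}y''|.$$

Hence some $h^2\in\mathcal H_2$ satisfies

$$\|\lambda h^2y'\|\le\sqrt{d\lambda\,(a')^Ty}+\beta/2.$$

The vectors $h^1y$ and $h^2y'$ have disjoint supports. Therefore

$$\|(h^1+\lambda h^2)y\|\le\|h^1y+\lambda h^2y'\|+\lambda K\|h^2\|\le\sqrt{d\,a^Ty}+\frac\beta2+\lambda K\|h^2\|.$$

Since $\mathcal H_2$ is bounded, we can fix $\lambda$ so that the last term is always at most $\beta/2$. □

### 4.3. The starting point.

Apply Lemma 4.2 with $U=\mathcal L^\perp$ and $\beta=\frac1{12}$. Write $a=(a_x,a_s)$ and define the reference vector

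$$\hat q=a_s-Ma_x.$$

The solutions of $s=Mx+\hat q$ form the set $a+\mathcal L$. This set contains a positive vector, since otherwise separation would give a nonzero $y\in\mathcal Y$ with $a^Ty\le0$. For a large $\mu^0$, to be fixed below, we let

$$z^0=\text{the }\mu^0\text{-center of the LCP with data }(M,\hat q).\tag{4.3}$$

Then $z^0\in a+\mathcal L$ and $r^0=\hat q-q$.

**Lemma 4.3.** *There are $\mu^0$ and $R>0$, depending only on $M$, with the following property. Let (P) have a solution $z^*$ with $\|z^*\|\le R$, and let $z$ be strictly feasible for $(P_\nu)$ with $\delta(x,s;\mu)\le\frac18$. Then the vector $\zeta$ in Lemma 4.1 can be chosen so that*

$$\sigma\le1.2\sqrt{pd}+\tfrac12.$$

*Proof.* Assume $\mu^0\ge1$ and $R\le1$. The constants $K_1,\dots,K_4$ below depend only on $M$ and on the choices of $a$, $\mathcal H$ and $g$. By (2.3),

$$z\in\nu a+(1-\nu)z^*+\mathcal L.\tag{4.4}$$

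We first show that $\bar z$ is close to $\mathcal Y$, using a monotonicity estimate of the same type as [14, Lemma 4.6]. With $g$ from (2.2), put

$$u=\nu a+(1-\nu)z^*+\sqrt{\mu^0}\,g\ge0.$$

Since $z-u\in\mathcal L$, we have $(z-u)^T(\bar z-\bar u)\ge0$. Hence

$$2\sqrt{\mu^0}\,g^T\bar z\le2u^T\bar z\le z^T\bar z+u^T\bar u\le K_1\mu^0.$$

This gives $\|\bar z_{S^c}\|\le K_2\sqrt{\mu^0}$. By (4.4), also $\operatorname{dist}(\bar z,\bar{\mathcal L})\le\|a\|+1$. So Lemma 2.1 and (2.1) provide

$$y\in\mathcal Y,\qquad y\le\bar z,\qquad\|\bar z-y\|\le K_3\sqrt{\mu^0}.$$

Next let $y'\in\mathcal Y$ with $y'\le y$. Since $y'$ is nonnegative and orthogonal to $\mathcal L$, (4.4) and Lemma 2.3 give

$$\nu\,a^Ty'\le z^Ty'\le\sum_{k\in\operatorname{supp}y'}z_k\bar z_k\le1.2\,\nu\mu^0\,|\operatorname{supp}y'|.$$

Thus $y/(1.2\mu^0)$ satisfies (4.1). In particular $a^Ty\le1.2\,p\mu^0$. As $a$ is positive on $\mathcal Y\setminus\{0\}$, this implies $\|\bar z\|\le K_4\mu^0$. Lemma 4.2 now gives $h\in\mathcal H$ with

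$$\|hy\|\le1.2\,\mu^0\left(\sqrt{pd}+\tfrac1{12}\right).$$

Since $h\in z^0+\mathcal L$, the vector $\zeta=\nu(h-z^*)$ satisfies $\eta-M\xi=\nu r^0$. For this choice,

$$\sigma\le\frac{\|hy\|+\|h\|\,\|\bar z-y\|+\|z^*\|\,\|\bar z\|}{\mu^0}\le1.2\sqrt{pd}+0.1+\frac{K_3\|h\|}{\sqrt{\mu^0}}+K_4R.$$

The set $\mathcal H$ is bounded. So each of the last two terms is at most $0.2$ if $\mu^0$ is large and $R$ is small. □

### 4.4. Value for $\theta$ and complexity.

Let $\theta\le1/(4\sqrt{n+pd})$. With $\sigma$ as in Lemma 4.3,

$$\theta\,(1.1\sqrt n+1.6\,\sigma)\le1.92\,\theta\left(\sqrt n+\sqrt{pd}\right)\le1.92\sqrt2\,\theta\sqrt{n+pd}<\tfrac34.$$

By Lemmas 4.1 and 3.1 and induction, every main iteration is well defined and consists of at most four Newton steps. It multiplies $n\mu$ and the residual by $1-\theta$. Put $(\tilde x,\tilde s)=z^0/R$. The scaling property stated after Definition 3.2 then gives our first main result.

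**Theorem 4.4.** *For every positive semidefinite $M$ there is a centered pair $(\tilde x,\tilde s)$, depending only on $M$, with the following property. Suppose that (P) has a solution with $\|(x^*,s^*)\|\le\rho$, where $\rho>0$. Start the algorithm at $(x^0,s^0)=\rho(\tilde x,\tilde s)$ with*

$$0<\theta\le\frac1{4\sqrt{n+pd}}.$$

*Then all iterates are positive, and each main iteration needs at most three centering steps. In particular, $\theta=1/(4\sqrt{n(d+1)})$ is safe. With this value, and for $\varepsilon\le n\mu^0$, the algorithm stops after at most*

$$4\left\lceil4\sqrt{n(d+1)}\;\log\frac{\max\{n\mu^0,\|r^0\|\}}{\varepsilon}\right\rceil$$

*Newton steps, at a point with $\|s-Mx-q\|<\varepsilon$ and $x^Ts<1.2\,\varepsilon$.*

**Remark 4.5.** If $d\le1$, no centerpoint is needed, and one may take $\hat q=e$ in (4.3). To see this, let $a=(0,e)$. For $d=0$ take $\mathcal H=\{a\}$. For $d=1$ let $y^\circ$ generate $\mathcal Y$, and let $\mathcal H$ consist of one vector $h\in a+\mathcal L$ with $h_k=a^Ty^\circ/(p\,y_k^\circ)$ for $k\in S$. Then $\|hy\|=a^Ty/\sqrt p\le\sqrt{a^Ty}$ whenever (4.1) holds.

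This case includes all positive definite matrices. It also includes every skew-symmetric matrix whose symmetric game has a unique optimal strategy. In general $d\le\dim\ker(M+M^T)$. The two test matrices in [14, Section 5] have $(n,d)=(4,1)$ and $(7,3)$.

## 5. Matrices for which no starting point does better

Throughout this section $M=M_1\oplus M_2$, where $M_2$ is positive semidefinite and may be absent. We fix a safe $\theta$, together with its centered start and its radius $R$, and we set the second block of $q$ to zero. The Newton systems then split, and the proximity of the first block is at most that of the whole iterate. From now on all vectors refer to the first block.

For each small $\nu$ of the form $(1-\theta)^j$ we will choose $q$, depending on $\nu$, with two properties. First, the $\mu$-center $(\hat x,\hat s)$ of $(P_\nu)$ is a prescribed point. Second, (P) has a solution that tends to zero with $\nu$. For small $\nu$ this solution has norm at most $R$, so the algorithm reaches the value $\nu$ and its next feasibility step gives a positive point.

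At this step, (3.2) reads $\Delta x/x+\Delta s/s=(1-\theta)v^{-2}-e$. The components of both quotients exceed $-1$. By Lemma 2.3 they are therefore smaller than $\frac65(1-\theta)$, and

$$|\Delta x|,\ |\Delta x+\theta x|\le\tfrac32\hat x,\qquad|\Delta s|,\ |\Delta s+\theta s|\le\tfrac32\hat s.\tag{5.1}$$

All asymptotic symbols below refer to $\nu\to0$, with $M$, $\theta$ and the start fixed.

### 5.1. A positive definite matrix.

**Lemma 5.1.** *Let $m\ge1$ and $\beta=1/\sqrt m$, and let $M_1$ be the matrix of order $m+1$ given by*

$$(M_1x)_0=x_0+\beta\sum_{i=1}^mx_i,\qquad(M_1x)_i=x_i-\beta x_0\quad(1\le i\le m).$$

*Then $d(M_1)=0$, and every safe $\theta$ satisfies $\theta\le12/\sqrt m$.*

*Proof.* We have $x^TM_1x=\|x\|^2$, so $d(M_1)=0$. Define $q$ by

$$(1-\nu)q=\sqrt\mu\,(e-M_1e)-\nu(s^0-M_1x^0).$$

Then $\hat x=\hat s=\sqrt\mu\,e$. The solution of (P) exists and satisfies $\|x^*\|\le\|q\|=O(\sqrt\nu)$.

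Divide the iterates and the directions by $\sqrt\mu$. Then $x_i,s_i\in[\frac45,\frac54]$, and (3.1) becomes $\Delta s=M_1\Delta x+o(1)$. For $i\ge1$, equation (3.2) gives

$$\Delta x_i=\frac{-\theta+(1-x_is_i)+\beta x_i\Delta x_0}{x_i+s_i}+o(1).$$

Insert this into $\Delta s_0-\Delta x_0=\beta\sum_{i\ge1}\Delta x_i+o(1)$. By (5.1) and $\|xs-e\|\le\frac15$, we obtain

$$\tfrac25\,\theta\sqrt m\le3+\tfrac18+\tfrac32+o(1),$$

and the claim follows. □

### 5.2. A network matrix.

Let $k\ge60$ and $w\ge1$ be integers. Take three vertices, called hubs. For every ordered pair $(i,j)$ of distinct hubs, add one *direct arc* $ij$ and $k$ directed *paths* from $i$ to $j$. Each path has $w$ arcs and its own inner vertices. This digraph is strongly connected and has $6kw+6$ arcs. Its space $V$ of circulations has dimension $6k+4$. The elements of $V^\perp$ are the potential differences.

Fix a spanning tree $T$. There is a matrix $A$ with entries $0,\pm1$ such that $f\in V$ if and only if $f_T=Af_{T^c}$. Then $t\in V^\perp$ if and only if $t_{T^c}=-A^Tt_T$. Put

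$$M_1=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad x=(f_{T^c},t_T),\qquad s=(t_{T^c},f_T).$$

Each arc $b$ thus carries one complementary pair: a flow $f_b$ and a length $t_b$. The equation $s=M_1x$ means that $f\in V$ and $t\in V^\perp$.

Every arc lies on a directed cycle. Hence $V^\perp$ contains no nonzero nonnegative vector, and $V$ contains a positive vector $f^+$. It follows that $d(M_1)=6k+4$. For a set $Z$ of arcs we write $t(Z)=\sum_{b\in Z}t_b$.

**Lemma 5.2.** *For this matrix $M_1$, every safe $\theta$ satisfies $\theta\le140/(k\sqrt w)$.*

*Proof.* Let $(f^0,t^0)$ be the start. Let $\Omega$ be the largest of the numbers

$$|t^0_{ij}+t^0_{jl}-t^0_{il}|\qquad\text{and}\qquad|t^0(P)-t^0_{ij}|,\tag{5.2}$$

where $i,j,l$ are distinct hubs and $P$ is one of the $k$ paths from $i$ to $j$. Adding two expressions of the first kind gives

$$0<t^0_{ij}+t^0_{ji}=(t^0_{ij}+t^0_{jl}-t^0_{il})+(t^0_{ji}+t^0_{il}-t^0_{jl})\le2\Omega.\tag{5.3}$$

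So $\Omega>0$, whatever the start. Put $F=kw\mu^0/(10\,\Omega)$. We define a circulation $\tilde f\ge0$ according to where the maximum in (5.2) is attained.

*Case 1: at a triple $i,j,l$.* Send flow $F$ along each of the arcs $ij$, $jl$, $il$. Return it in equal parts along the $k$ paths from $l$ to $i$.

*Case 2: at a path $P$ from $i$ to $j$.* Send flow $F$ along $P$ and flow $F/\sqrt w$ along $ij$. Return it in equal parts along the $k$ paths from $j$ to $i$.

In both cases each return path $Q$ carries a flow between $F/k$ and $2F/k$. Every simple directed cycle in the support of $\tilde f$ contains a return path. By (5.2) and (5.3), its $t^0$-length is at most $4\Omega$.

We now choose $q$. Put

$$\hat f=\tilde f+\sqrt\nu\,f^++\nu f^0,\qquad\hat t=\mu/\hat f.$$

Outside the support of $\tilde f$, both $\hat f_b$ and $\hat t_b$ are of exact order $\sqrt\nu$. On the support, $\hat t_b/\nu\to\mu^0/\tilde f_b$. In particular, $\hat t(Q)/\nu\ge5\Omega-o(1)$ for each return path $Q$.

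Hence, for small $\nu$, every directed cycle has positive length with respect to $\hat t-\nu t^0$. Lengths without negative cycles can be made nonnegative by adding a potential difference [11, Theorem 8.2]. So there is $t^*\ge0$ with

$$(1-\nu)t^*\in\hat t-\nu t^0+V^\perp.$$

Summing this relation over a directed cycle through a given arc shows that $t^*=O(\sqrt\nu)$. Let $z^*$ correspond to $(f^*,t^*)=(0,t^*)$, and put $q=s^*-M_1x^*$. Then $z^*$ solves (P). By (2.3), $(\hat f,\hat t)$ is the $\mu$-center of $(P_\nu)$.

Let $(f,t)$ be the iterate, and put $\psi=\Delta f+\theta f$. Since $f-\nu f^0\in V$, the system (3.1)–(3.2) becomes

$$\psi\in V,\qquad\Delta t+\theta\nu(t^0-t^*)\in V^\perp,\qquad t\psi+f\Delta t=(1-\theta)(\mu e-ft).\tag{5.4}$$

By (5.1), $|\Delta t|\le\frac32\hat t$ and $|\psi|\le\frac32\hat f$.

In Case 1, the second relation in (5.4) gives

$$\theta\,(\Omega-o(1))\le\frac{|\Delta t_{ij}+\Delta t_{jl}-\Delta t_{il}|}{\nu}\le\frac{9\mu^0}{2F}+o(1).$$

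Thus $\theta\le45/(kw)$, which is stronger than the claim.

In Case 2, put

$$\gamma=\frac{\mu^0\sqrt w}{F}=\frac{10\,\Omega}{k\sqrt w},\qquad\Lambda=\frac{F^2}{w\mu^0},$$

so that $\Lambda\gamma=F/\sqrt w$. Each estimate below holds up to a term $o(1)$, which we omit. We have

$$|\Delta t_{ij}|/\nu\le\tfrac32\gamma,\qquad|\psi_{ij}|\le\tfrac32\Lambda\gamma,$$

and $\psi$ tends to zero outside the support of $\tilde f$.

For a return path $Q$, (5.2) and (5.3) give $t^0(Q)+t^0_{ij}\le3\Omega$. Apply the second relation in (5.4) to the cycles formed by $ij$ with $P$ and with $Q$. This yields

$$|\Delta t(P)|/\nu\ge\theta\Omega-\tfrac32\gamma,\qquad|\Delta t(Q)|/\nu\le3\theta\Omega+\tfrac32\gamma.$$

Let $Z$ be $P$ or a return path. The circulations $\psi$ and $\tilde f$ have constant values $\psi_Z$ and $\tilde f_Z$ along $Z$. Divide the last equation in (5.4) by $f$ and sum over $Z$. We get $\Delta t(Z)=-c_Z\psi_Z+\epsilon_Z$, where

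$$c_Z=\sum_{b\in Z}\frac{t_b}{f_b},\qquad \epsilon_Z=(1-\theta)\sum_{b\in Z}\frac{\mu-f_bt_b}{f_b}.$$

Lemma 2.3 and the Cauchy–Schwarz inequality give

$$\frac{16}{25}\le\frac{c_Z\tilde f_Z^2}{w\mu}\le\frac{25}{16},\qquad\frac{|\epsilon_Z|}{\nu}\le\frac{\mu^0\sqrt w}{4\tilde f_Z}.$$

Since $\tilde f_P=F$ and $F/k\le\tilde f_Q\le2F/k$, it follows that

$$|\psi_P|\ge\frac{16}{25}\,\Lambda\left(\theta\Omega-\frac74\gamma\right),\qquad|\psi_Q|\le\frac{25\,\Lambda}{4k^2}\left(3\theta\Omega+\frac32\gamma+\frac k4\gamma\right).$$

Conservation of $\psi$ at the hub $i$ gives $|\psi_P|\le|\psi_{ij}|+\sum_Q|\psi_Q|$. Divide by $\Lambda$, use $k\ge60$, and let $\nu\to0$. We obtain

$$0.64\,\theta\Omega-1.12\,\gamma\le1.5\,\gamma+0.32\,\theta\Omega+1.72\,\gamma.$$

Hence $\theta\le14\gamma/\Omega=140/(k\sqrt w)$. □

### 5.3. The order of the largest safe update.

We can now state the second main result.

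**Theorem 5.3.** *There is an absolute constant $C$ such that, for all integers $n$ and $d$ with $0\le d\le n-2$,*

$$\frac1{4\sqrt{n(d+1)}}\le\inf\theta^*(M)\le\frac C{\sqrt{n(d+1)}},$$

*where the infimum is taken over all positive semidefinite $M$ of order $n$ with $d(M)=d$.*

*Proof.* The left inequality follows from Theorem 4.4. For the right one, note that $d(M)$ is additive over direct sums. A zero block contributes its order, and an identity block contributes nothing.

If $d<364$, use Lemma 5.1 with $m=n-d-1$, and let $M_2$ be the zero matrix of order $d$. Then $n(d+1)\le365^2m$, and the bound follows.

If $d\ge364$, put

$$k=\left\lfloor\frac{d-4}6\right\rfloor,\qquad d_0=d-6k-4,\qquad w=\left\lfloor\frac{n-d_0-6}{6k}\right\rfloor.$$

Then $k\ge60$ and $0\le d_0\le5$. Also $w\ge1$, because $n\ge d+2$. Use Lemma 5.2, and let $M_2$ consist of a zero block of order $d_0$ and an identity block of the remaining order. We have $k\ge(d+1)/7$ and $kw\ge n/13$. Therefore $k\sqrt w\ge\sqrt{n(d+1)/91}$, and the bound follows again. □

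**Remark 5.4.** Take $w=1$ and omit $M_2$. This gives skew-symmetric matrices with entries $0,\pm1$ for which $\theta^*(M)=O(1/n)$. On these matrices, the order of the update in [14] cannot be improved by any centered start that is independent of $q$.

## 6. Concluding remarks

We determined, up to an absolute constant and in the worst case over matrices with given $n$ and $d\le n-2$, the largest fixed barrier update that a choice of starting point can secure for the algorithm of [14]. Its order is $1/\sqrt{n(d+1)}$, so it moves from $1/\sqrt n$ to $1/n$ as the homogeneous solution cone grows.

The gain in Theorem 4.4 is in the factor in front of the logarithm, and it is uniform in $q$. The number $\mu^0$ inside the logarithm depends on $M$ through Hoffman constants. We have estimated neither this number nor the cost of computing the start, which is incurred once per matrix. It would be useful to have such estimates, and to determine the order of $\theta^*(M)$ for each individual matrix.
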